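# Optimal Projections for Variance-Corrected Gaussian Process Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian process regression is often made affordable by conditioning the process on a few linear functionals and returning the lost variance to the diagonal of the covariance matrix. The functionals may be values at knots or general projections, with the leading eigenvectors regarded as the ideal. That ideal, however, is derived without the diagonal correction. We ask which projection is best when the correction is present, as measured by Kullback–Leibler divergence from the exact distribution of densely observed data on a line. For the usual stationary kernels, the eigenvectors are suboptimal at every rank density and noise level. For the hyperbolic secant kernel we find the exact largest gain available from $m$ functionals, for every $m$ and every noise variance, by proving a sharp inequality of Lieb–Thirring type. As the noise vanishes, knots become optimal among all low rank plus diagonal approximations. Asymptotic versions hold for the Matérn and squared exponential kernels.

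*Some Keywords:* Factor Analysis; Gaussian Processes; Knots; Lieb–Thirring Inequality; Peierls Instability; Variance Correction

## 1 Introduction

Spatial statistics and machine learning both rely on Gaussian process priors for recovering a function from noisy measurements. The basic model is
$$y_i=f(x_i)+\epsilon_i,\qquad \epsilon_i\sim N(0,\sigma^2),\qquad i=1,\ldots,n,$$
with independent errors and a centred Gaussian process $f$ with kernel $k$. The data then have distribution $P_{\rm full}=N(0,K+\sigma^2I)$, where $K$ is the covariance matrix of $f(X)=\{f(x_1),\ldots,f(x_n)\}^T$.

Since evaluating this likelihood costs $O(n^3)$, $f$ is commonly replaced by its conditional expectation given its values at $m$ knots (Banerjee et al., 2008). The variance lost in doing so is restored by an independent term at each location (Snelson & Ghahramani, 2006; Finley et al., 2009). Banerjee, Dunson & Tokdar (2013) condition instead on $\Phi f(X)$ for a general $m\times n$ matrix $\Phi$; see also Lázaro-Gredilla & Figueiras-Vidal (2009). They choose $\Phi$ to imitate the leading eigenvectors of $K$, bound the divergence from $P_{\rm full}$ for the uncorrected approximation, and fit the corrected one. The projection is thus designed for one approximation and used in another.

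Eigenvectors are known to be optimal when the diagonal term is a multiple of the identity (Tipping & Bishop, 1999; Stein, 2014), and they are the benchmark for variational approximations (Burt et al., 2020). The correction is not constant, however, and Bauer et al. (2016) observed that fitted models exploit it as heteroscedastic noise. An arbitrary diagonal leads to maximum likelihood factor analysis, a nonconvex problem that is normally solved numerically (Jöreskog, 1967). Comparisons of knots with the best projection have concerned the uncorrected residual. Knots can match its operator norm for totally positive kernels (Melkman & Micchelli, 1978), and they come within a factor $m+1$ of its trace for any kernel (Guruswami & Sinop, 2012).

Here we optimize the corrected approximation itself. We show that the eigenvector projection is always unstable, and we solve the problem on the whole line for the hyperbolic secant kernel. For this kernel the usual ranking is reversed at small noise: knots attain the optimum, with no extra rank and no constant factor, while eigenvectors do not. We know of no earlier exact solution of this problem for a smooth stationary process.

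## 2 Corrected Projection Methodology

### 2.1 Knots, Projections and the Variance Correction

Let $\mathcal H$ be the closed linear span of the variables $f(x)$, with covariance as inner product. For a subspace $W\subset\mathcal H$ of dimension at most $m$, put
$$r_W(x)=\operatorname{var}\{f(x)\mid W\},\qquad Q_W=\operatorname{cov}[E\{f(X)\mid W\}],\qquad D_W=\operatorname{diag}\{r_W(x_i)\}.$$
The corrected approximation is $P_W=N(0,Q_W+D_W+\sigma^2I)$. Knots correspond to $W=\operatorname{span}\{f(z_1),\ldots,f(z_m)\}$, and a projection corresponds to the span of the entries of $\Phi f(X)$.

### 2.2 Generalization: Low Rank Plus Diagonal Covariances

Let $\mathcal P_m$ consist of all laws $N(0,F+D+\sigma^2I)$ with $F\succeq0$ of rank at most $m$ and $D\succeq0$ diagonal. We report the accuracy of $P\in\mathcal P_m$ through its *effective residual variance* $V(P)$, defined by
$$KL(P_{\rm full},P)=\frac n2\log\left\{1+\frac{V(P)}{\sigma^2}\right\}.$$

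From now on $f$ is stationary on $\mathbb R$, with $k(x)=\int e^{i\xi x}S(\xi)\,d\xi$ and $k(0)=1$. We assume that $k(x)=O(x^{-2})$ at infinity, and that $S$ is continuously differentiable and strictly decreasing on $(0,\infty)$. The squared exponential, Matérn and hyperbolic secant kernels all qualify.

The design is the regular grid of spacing $h=L/n$ in $[0,L]$. The *dense regime* is
$$L\to\infty,\qquad h\to0,\qquad m/L\to\rho\in(0,\infty),$$
with $\sigma>0$ fixed. Limits in $\sigma$ or $\rho$ are taken afterwards. This regime idealizes the fixed rank experiment of Banerjee, Dunson & Tokdar (2013), which has $h=0.1$ and $\rho$ between $0.1$ and $1$.

**Theorem 1.** *Let $J(W)=\sum_i\log\{1+r_W(x_i)/\sigma^2\}$ and $\gamma=\log\det(I+K/\sigma^2)$. Whenever $\dim W\le m$ and $P\in\mathcal P_m$,*
$$2KL(P_{\rm full},P_W)\le J(W)+m,\qquad 2KL(P_{\rm full},P)\ge\inf_{\dim W\le m}J(W)-m-\gamma.$$
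*The infimum may be restricted to projections. In the dense regime $m+\gamma=o(n)$, and $\inf_{P\in\mathcal P_m}V(P)$ has a limit $V_{\rm opt}$ given by*
$$\log(\sigma^2+V_{\rm opt})=\lim\left[\inf_{\dim W\le m}\frac1L\int_0^L\log\{\sigma^2+r_W(x)\}\,dx\right].\tag{1}$$

Corrected projections are therefore asymptotically as good as arbitrary members of $\mathcal P_m$. All proofs are in the Appendix.

We write $V_{\rm eig}$ for the limit of $V(P_W)$ when the rows of $\Phi$ are the $m$ leading eigenvectors of $K$. We write $V_{\rm knot}$ for the upper limit of its infimum over sets of $m$ knots. Each $V$ has an associated *gain*
$$\Gamma=\log\frac{1+\sigma^2}{\sigma^2+V}.$$
To leading order, $n\Gamma/2$ is the divergence saved relative to the purely diagonal approximation.

### 2.3 Properties of the criterion

(1) *Limiting cases.* For large $\sigma$, minimizing $J$ amounts to minimizing the arithmetic mean of $r_W$, which the eigenvectors do. For small $\sigma$ it amounts to minimizing the geometric mean, which rewards an uneven residual variance.

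(2) *Relationship with weighted eigenvectors.* We have
$$\log(1+r/\sigma^2)=\min_{w>0}\{w(\sigma^2+r)-1-\log(\sigma^2w)\}.\tag{2}$$
As in factor analysis, a minimizer of $J$ is thus a principal component projection of the variables $w_i^{1/2}f(x_i)$, with $w_i=\{\sigma^2+r_W(x_i)\}^{-1}$. These weights favour locations that are already well approximated.

## 3 Eigenvalue Bounds & Optimal Projections

### 3.1 Instability of the eigenvector projection

The feedback in property (2) always breaks the translation symmetry of the problem.

**Theorem 2.** *For every kernel as in §2.2, every $\rho>0$ and every $\sigma>0$,*
$$V_{\rm opt}<V_{\rm eig}=\int_{|\xi|>\pi\rho}S(\xi)\,d\xi.$$

The eigenvectors retain the frequencies below $\pi\rho$ and leave a constant residual variance. Mixing frequencies across the cutoff makes that variance oscillate with period $1/\rho$, the spacing of $m$ equispaced knots. A mixing of size $\eta$ costs $O\{\eta^2\log(1/\eta)\}$ and gains a multiple of $\eta^2\log^2(1/\eta)$. This is the mechanism by which Peierls (1955) explained the distortion of one-dimensional metals.

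### 3.2 Exact solution for the hyperbolic secant kernel

In this subsection $k(x)=\operatorname{sech}(x/2)$, so that $S(\xi)=\operatorname{sech}(\pi\xi)$. Other ranges follow by rescaling. By property (2), a global bound requires control of the eigenvalues under every reweighting.

Call $w$ *admissible* if it is positive on $\mathbb R$ and, for some $\delta>0$, is analytic in $|\operatorname{Im}z|<\delta$ with $w(z)-1=O(e^{-\delta|\operatorname{Re}z|})$ there. The operator $T_w\psi=k*(w\psi)$ is self-adjoint on $L^2(w\,dx)$. It is unitarily equivalent to a compact perturbation of convolution by $k$, so its essential spectrum is $[0,2\pi]$.

List its eigenvalues above $2\pi$, with multiplicity, as $2\pi\sec\theta_j$ with $\pi/2>\theta_1\ge\theta_2\ge\cdots>0$. If the list is finite, continue it with $\theta_j=0$.

**Theorem 3.** *For every admissible $w$,*
$$2\pi\sum_j(\tan\theta_j-\theta_j)\le\int_{\mathbb R}(w-1-\log w)\,dx.$$

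After an exponential change of variable, $T_w$ is a weighted Carleman operator. Yafaev (2012) computed the resolvent of the Carleman operator and bounded the number of eigenvalues created by a perturbation. Laptev & Schimmer (2021) proved a sharp bound, linear in the potential, for additive perturbations of the corresponding difference operator. We need the logarithm of the weight, as in the sum rules of Killip & Simon (2003) for Jacobi matrices.

The proof removes one eigenvalue at a time, following the commutation method for Schrödinger operators (see Benguria & Loss, 2000). The removal step is modelled on balanced truncation of linear systems (Moore, 1981).

**Theorem 4.** *Let $k(x)=\operatorname{sech}(x/2)$.*

*(a) For every $m\ge1$ and $\sigma\ge0$,*
$$\sup_{\dim W\le m}\int_{\mathbb R}\log\frac{1+\sigma^2}{\sigma^2+r_W(x)}\,dx=2\pi m\arcsin\frac1{1+\sigma^2}.\tag{3}$$
*At $\sigma=0$, every set of $m$ distinct knots attains the supremum $\pi^2m$.*

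*(b) For all $\rho,\sigma>0$,*
$$e^{-\pi^2\rho}\le V_{\rm opt}<V_{\rm eig}=\frac4\pi\arctan\big(e^{-\pi^2\rho}\big).$$
*As $\sigma\to0$, both $V_{\rm opt}$ and $V_{\rm knot}$ tend to $e^{-\pi^2\rho}$, and equispaced knots suffice.*

At small noise the eigenvectors therefore lose to knots at every rank density, by a factor that tends to $4/\pi$ as $\rho\to\infty$.

For $\sigma>0$, put $\sin\theta=1/(1+\sigma^2)$. The supremum in (3) is approached by well separated translates of one local average of $f$, whose weight function has Fourier transform proportional to $\cosh(\pi\xi)/\cosh\{\pi^2\xi/(2\theta)\}$. This average is broad when the noise is large, and shrinks to a knot as $\sigma\to0$.

## 4 Other Kernels And Illustrations

### 4.1 Matérn and squared exponential kernels

The lower bound transfers to other kernels by comparison of spectral densities.

**Theorem 5.** *(a) If $S(\xi)\ge c\operatorname{sech}(\beta\xi)$ for all $\xi$, with $c,\beta>0$, then $V_{\rm opt}\ge(\pi c/\beta)e^{-\pi\beta\rho}$.*

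*(b) For the Matérn density $S(\xi)\propto(1+\xi^2)^{-\nu-1/2}$ and all $\rho,\sigma>0$,*
$$\frac{V_{\rm opt}}{V_{\rm eig}}\ge\frac\pi4\,\frac{2\nu}{2\nu+1}\left(\frac{\pi\rho}{1+\pi\rho}\right)^{2\nu}.$$
*Equispaced knots give*
$$\limsup_{\nu\to\infty}\ \limsup_{\rho\to\infty}\ \limsup_{\sigma\to0}\ \frac{V_{\rm knot}}{V_{\rm eig}}\le\frac\pi4.$$

*(c) For the squared exponential kernel and fixed $\rho$, as $\sigma\to0$, $\Gamma_{\rm eig}$ stays bounded, $\Gamma_{\rm knot}\to\infty$ and $\Gamma_{\rm knot}/\Gamma_{\rm opt}\to1$.*

Thus knots are asymptotically optimal for smooth Matérn kernels, with the same constant $\pi/4$. For the squared exponential kernel, the eigenvectors obtain a vanishing fraction of the available gain.

### 4.2 Illustrations

Table 1 evaluates $\lim_{\rho\to0}\Gamma/\rho$, the gain per functional, for the hyperbolic secant kernel. With $a=1/(1+\sigma^2)$, Theorem 4 gives $2\pi\arcsin a$ for the optimum and $2\pi a$ for the eigenvectors. Equispaced knots obtain at least $4\arcsin^2\sqrt a$, by (11) below. The eigenvectors are close to optimal at $\sigma^2=1$, but knots have overtaken them at $\sigma^2=0.1$.

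## 5 Concluding Remarks

The variance correction changes which projection is best, and at small noise it can make knots the best of all. Our results concern the marginal distribution of the data when the rank is limited enough for the divergence to be of order $n$. They do not rank the methods by prediction error.

We have not determined $V_{\rm opt}$ exactly when $\rho$ and $\sigma$ are both positive. Theorem 4 brackets it and is sharp as either tends to zero. Higher-dimensional designs also remain open.

## Appendix

### Proof of Theorem 1

Put $\Delta=D+\sigma^2I$ and $\Sigma=F+\Delta$. Then
$$2KL=\operatorname{tr}\{\Sigma^{-1}(K+\sigma^2I-\Sigma)\}+\log\det\Sigma-n\log\sigma^2-\gamma.$$
Also $\Sigma^{-1}=\Delta^{-1/2}(I-B)\Delta^{-1/2}$, where $0\preceq B\preceq I$ has rank at most $m$.

For $P_W$, the matrix $K-Q_W-D_W$ has zero diagonal, and $K-Q_W\succeq0$. The trace term is therefore at most $\operatorname{tr}(B\Delta^{-1/2}D_W\Delta^{-1/2})\le m$. Moreover $\log\det\Sigma\le\log\det\Delta+\gamma$, since $Q_W\preceq K$ and $\Delta\succeq\sigma^2I$. This proves the upper bound.

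For general $P$, let $w_i=1/\Delta_{ii}\le\sigma^{-2}$. By Ky Fan's principle, $\operatorname{tr}(\Sigma^{-1}K)$ is at least the sum of all but the $m$ largest eigenvalues of $\Delta^{-1/2}K\Delta^{-1/2}$. That sum equals $\min_W\sum_iw_ir_W(x_i)$, and a principal component projection attains the minimum. Since $\sigma^2\operatorname{tr}\Sigma^{-1}\ge\sigma^2\sum_iw_i-m$ and $\det\Sigma\ge\det\Delta$,
$$2KL\ge\min_W\sum_i\big[w_i\{\sigma^2+r_W(x_i)\}-1-\log(\sigma^2w_i)\big]-m-\gamma.\tag{4}$$
Now (2) gives the lower bound, and also shows that projections suffice for minimizing $J$.

In the dense regime $m/n\to0$. Split the design into blocks of $q$ consecutive points. The covariance matrix of a block tends to the matrix of ones, so Fischer's inequality gives $\limsup\gamma/n\le q^{-1}\log(1+q/\sigma^2)$. As $q$ is arbitrary, $\gamma=o(n)$.

Since $|r_W(x)-r_W(y)|\le2\|f(x)-f(y)\|$ for all $W$, grid averages may be replaced by integral averages, uniformly in $W$. The quantity $\inf_W\int_0^L\log(1+r_W/\sigma^2)$ is subadditive in $(L,m)$, because conditioning on more variables reduces variance. It is also Lipschitz in $L$, uniformly in $m$. Fekete's lemma along $L=m/\rho$ then gives the limit in (1). ∎

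We shall use the following consequence. Let $u_j\in\mathcal H$, $j\in\mathbb Z$, be translates of one functional at spacing $1/\rho$, and let $r_\infty$ be the residual variance given all of them. The residual variance given the $q$ nearest ones decreases to $r_\infty$ as $q\to\infty$. Hence, for $W=\operatorname{span}(u_1,\ldots,u_m)$,
$$\limsup\log\{\sigma^2+V(P_W)\}\le\rho\int_0^{1/\rho}\log(\sigma^2+r_\infty)\,dx.\tag{5}$$

### Proof of Theorem 2

Put $b=\pi\rho$ and $v=\int_{|\xi|>b}S$. Let $(\lambda_j,e_j)$ be the ordered eigenpairs of $K$, and define probability measures
$$\mu_i=\sum_j\lambda_je_j(i)^2\,\delta_{h\lambda_j}.$$
Their supports are uniformly bounded, by the row sum bound on $hK$.

The $q$th moment $h^q(K^{q+1})_{ii}$ is a Riemann sum for $k^{*(q+1)}(0)=\int(2\pi S)^qS$. It converges uniformly over the $x_i$ at distance at least $\sqrt L$ from both ends. For these $i$, $\mu_i$ therefore converges to the law of $2\pi S(\xi)$ under $\xi\sim S$, which has no atoms.

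For $t>0$ it follows that
$$L^{-1}\#\{j:h\lambda_j>t\}=n^{-1}\sum_i\int_{u>t}u^{-1}\,d\mu_i(u)\longrightarrow\frac{|\{\xi:2\pi S(\xi)>t\}|}{2\pi}.$$
Thus $h\lambda_{m+1}\to2\pi S(b)$. The residual variance $r(x_i)$ of the eigenvector projection lies between $\mu_i[0,h\lambda_{m+1})$ and $\mu_i[0,h\lambda_{m+1}]$, so $n^{-1}\sum_i|r(x_i)-v|\to0$.

In (4) we may therefore replace each $w_i$ by $1/(\sigma^2+v)$, with total error $o(n)$. For constant weights the eigenvectors attain the minimum in (4). Together with the upper bound of Theorem 1, this gives $V_{\rm eig}=v$.

To improve on it, identify $\mathcal H$ with the Hermitian-symmetric functions in $L^2(d\xi)$, through $f(x)\mapsto S(\xi)^{1/2}e^{i\xi x}$. Let $\alpha(t)=\eta/t$ for $\eta\le t\le b/2$ and $\alpha(t)=0$ otherwise. Define an even function $\varphi$, vanishing outside $[-2b,2b]$, by
$$\varphi(b-t)=\cos\alpha(t),\qquad\varphi(b+t)=\sin\alpha(t)\qquad(0<t<b).$$
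As in the construction of Meyer's scaling function, $\sum_l\varphi(\xi+2bl)^2=1$ almost everywhere. The functions $u_j=(2b)^{-1/2}\varphi(\xi)e^{ij\xi/\rho}$ are therefore orthonormal. Parseval's identity gives
$$r_\infty(x)=1-\int_{-b}^b\Big|\sum_l(S^{1/2}\varphi)(\xi+2bl)e^{2iblx}\Big|^2d\xi=v+A-B\cos(2bx),$$
where
$$A=2\int_0^b\{S(b-t)-S(b+t)\}\sin^2\alpha(t)\,dt,$$
$$B=2\int_0^b\{S(b-t)S(b+t)\}^{1/2}\sin2\alpha(t)\,dt.$$

As $\eta\to0$, we have $A=O\{\eta^2\log(1/\eta)\}$ and $B\asymp\eta\log(1/\eta)$. With $c=\sigma^2+v+A$, the geometric mean of $c-B\cos(2bx)$ is
$$\tfrac12\{c+(c^2-B^2)^{1/2}\}\le c-B^2/(4c).$$
By (5), $V_{\rm opt}\le v+A-B^2/(4c)$, which is less than $v$ for small $\eta$. ∎

### Proof of Theorem 3

Write $x=\operatorname{Re}z$, $u^\pm(z)=u(z\pm i\pi)$, $s(z)=1/(1+e^{-z})$ and $\mathcal E(w)=\int(w-1-\log w)\ge0$. A *narrow* strip is $|\operatorname{Im}z|<\delta$ and a *wide* strip is $|\operatorname{Im}z|<\pi+\delta$. The small constant $\delta>0$ may be decreased finitely many times.

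Suppose $u$ is analytic and $O(e^{cx})$ throughout a narrow strip. Moving the line of integration shows that each of the following is analytic and $O(e^{cx})$ in a wide strip:

- $k*u$, if $|c|<1/2$;
- $s*u$, if $0<c<1$;
- $(1-s)*u$, if $-1<c<0$.

In the respective ranges, the beta integral and the residue of $s$ at $\pm i\pi$ give
$$k*e^{c\,\cdot}=\frac{2\pi e^{c\,\cdot}}{\cos\pi c},\qquad s*e^{c\,\cdot}=\frac{\pi e^{c\,\cdot}}{\sin\pi c},\qquad(s*u)^+-(s*u)^-=2\pi iu.\tag{6}$$

*Step 1: eigenfunctions.* Let $\psi$ be a real eigenfunction of $T_w$ with eigenvalue $2\pi\sec\pi\kappa$, where $0<\kappa<1/2$. It is bounded, by Cauchy–Schwarz. The Fourier transform of $k$ is $2\pi\operatorname{sech}\pi\xi$, so $\psi=G*\{(w-1)\psi\}$, where
$$\hat G(\xi)=\frac{\cos\pi\kappa}{\cosh\pi\xi-\cos\pi\kappa},\qquad G(z)=\frac{\cot\pi\kappa}{\pi}\,\frac{\sinh\{(1-\kappa)z\}}{\sinh z}=O(e^{-\kappa|x|}).$$
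Each use of this equation improves the decay exponent of $\psi$ by $\delta/2$, until it reaches $\kappa$. Hence $\psi=O(e^{-\kappa|x|})$ in a narrow strip.

For every $c\in[\kappa,1]$ we have $G(z)=\pi^{-1}\cot(\pi\kappa)e^{\kappa z}+O(e^{cx})$ throughout that strip. So there is a constant $c_\psi$ such that, for $\kappa\le c\le1/2$,
$$\psi=O(e^{cx})\quad\Longrightarrow\quad\psi=c_\psi e^{\kappa z}+O(e^{(c+\delta/2)x}).\tag{7}$$
Take $c=\kappa$, and apply the eigenvalue equation and (6). In a wide strip this gives
$$\psi=O(e^{-\kappa|x|}),\qquad\psi=c_\psi e^{\kappa z}+O(e^{(\kappa+\delta)x}).$$

If $\theta_1=0$ there is nothing to prove. Otherwise, since $k>0$, the top eigenvalue is simple and has a positive eigenfunction $\phi$. Normalize it by $\int w\phi^2=1$. From now on $\kappa=\theta_1/\pi$, and the top eigenvalue is $2\ell$ with $\ell=\pi\sec\theta_1$.

We have $c_\phi\ne0$. Otherwise, iterating (7) would give $\phi=O(e^{cx})$ for some $c>1/2$. This is impossible, since $2\ell\phi=k*(w\phi)$ is at least a positive multiple of $e^{-|x|/2}$.

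*Step 2: an identity.* Let $\psi$ be a real eigenfunction with eigenvalue $2\ell'>2\pi$. Put $M=s*(w\phi^2)$ and $N=s*(w\phi\psi)$. For real $t,y$ and $-\pi<\operatorname{Im}z<0$, partial fractions in $e^z$ give
$$k(t-y)\{s(z-t)-s(z+i\pi-y)\}=-\tfrac i2\,k(z-t)\,k(z+i\pi-y).$$
Integrate against $(w\psi)(t)(w\phi)(y)$, let $z$ tend to the real axis, and also take complex conjugates. The same argument applies with the two eigenfunctions interchanged or equal. On $\mathbb R$ we obtain
$$N^\pm=\frac{\ell}{\ell'}N\pm i\ell\psi\phi^\pm=\frac{\ell'}{\ell}N\pm i\ell'\phi\psi^\pm,\qquad M^\pm=M\pm i\ell\phi\phi^\pm.\tag{8}$$
Also $M^+-M^-=2\pi iw\phi^2$, by (6).

*Step 3: a new weight.* By Step 1 and (6), uniformly in a wide strip,
$$M=\frac{\pi c_\phi^2}{\sin2\theta_1}e^{2\kappa z}\{1+O(e^{\delta x})\}\quad(x\to-\infty),\qquad M=1+O(e^{-\delta x})\quad(x\to\infty).$$
The function $M$ is positive on $\mathbb R$. Its imaginary part is positive for $0<\operatorname{Im}z<\pi$, because that of $s$ is, and equals $\pi w\phi^2>0$ at height $\pi$. By conjugation, the asymptotics and compactness, $M$ has no zeros in a wide strip. Therefore
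$$\tilde w=\frac{wM^2}{M^+M^-}$$
is admissible.

If $H$ is analytic in a wide strip and tends exponentially to constants at both ends, Cauchy's theorem gives
$$\int\{H(x+it)-H(x-it)\}\,dx=2it\{H(\infty)-H(-\infty)\},\qquad0\le t\le\pi.\tag{9}$$
Take $H=M'/M$, for which $H(-\infty)=2\kappa$ and $H(\infty)=0$. Since
$$\log(w/\tilde w)=i\int_0^\pi\{H(x+it)-H(x-it)\}\,dt,$$
we obtain $\int\log(w/\tilde w)=2\pi^2\kappa=2\pi\theta_1$.

Next take $H=\ell^2\phi^2/M$, for which $H(-\infty)=2\pi\tan\theta_1$ and $H(\infty)=0$. By (8), $H^\pm=-(M^\pm-M)^2/(\phi^2M^\pm)$, and so
$$H^+-H^-=-\frac{M^+-M^-}{\phi^2}\left(1-\frac{M^2}{M^+M^-}\right)=-2\pi i(w-\tilde w).$$
Then (9) gives $\int(w-\tilde w)=2\pi\tan\theta_1$. Combining the two integrals,
$$\mathcal E(w)=\mathcal E(\tilde w)+2\pi(\tan\theta_1-\theta_1).\tag{10}$$

*Step 4: the other eigenvalues survive.* Suppose $\ell'=\pi\sec\pi\kappa'<\ell$, and set
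$$\tilde\psi=\ell'\psi-\ell\phi N/M.$$
In a wide strip $N$ is bounded and is $O(e^{(\kappa+\kappa')x})$. Hence $\tilde\psi$ is analytic and $O(e^{-\kappa'|x|})$ there. Substitution from (8) gives, on $\mathbb R$,
$$\frac{N^\pm}{M^\pm}=\frac\psi\phi-\frac{M\tilde\psi}{\ell'\phi M^\pm},\qquad\pm i\phi\tilde\psi^\pm=M\frac{N^\pm}{M^\pm}-\frac{\ell'}{\ell}N.$$
Subtracting the two versions of the second formula, and using the first,
$$i\phi(\tilde\psi^++\tilde\psi^-)=\frac{M^2\tilde\psi}{\ell'\phi}\,\frac{M^+-M^-}{M^+M^-}=\frac{2\pi i}{\ell'}\,\phi\,\tilde w\tilde\psi.$$
The operation $u\mapsto u^++u^-$ multiplies Fourier transforms by $2\cosh\pi\xi$. Cancelling $i\phi$, we conclude that $k*(\tilde w\tilde\psi)=2\ell'\tilde\psi$.

The linear map $\psi\mapsto\tilde\psi$ is injective on the eigenspace. Indeed, if $\tilde\psi=0$, its definition gives $M\psi/\phi=(\ell/\ell')N$, while the two formulas above give $M\psi/\phi=(\ell'/\ell)N$. Thus $N=0$ and $\psi=0$.

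It follows that $\theta_j(\tilde w)\ge\theta_{j+1}(w)$ for all $j$. Since $\tan\theta-\theta$ is increasing and $\mathcal E\ge0$, induction on the number of terms using (10) proves the inequality for every partial sum. ∎

### Proof of Theorem 4

(a) Put $a=1/(1+\sigma^2)$ and $p=1-r_W$. Suppose first that $a<1$, and that $W$ has an orthonormal basis $u_1,\ldots,u_m$ of finite linear combinations of values of $f$. Then $p(x)=\sum_j\langle f(x),u_j\rangle^2$, and $w=1/(1-ap)$ is admissible. The integrand in (3) is $\log w$.

The map $A:\mathcal H\to L^2(w\,dx)$ defined by $Au=\langle f(\cdot),u\rangle$ satisfies $AA^*=T_w$. By Ky Fan's principle,
$$\int(w-1)=a\int wp=a\sum_{j\le m}\|Au_j\|^2\le2\pi a\sum_{j\le m}\sec\theta_j.$$
Theorem 3 now yields
$$\int\log w\le2\pi\sum_{j\le m}(a\sec\theta_j-\tan\theta_j+\theta_j).$$
The summand has derivative $\sin\theta\,(a-\sin\theta)/\cos^2\theta$. It is therefore largest at $\sin\theta=a$, where it equals $\arcsin a$. This proves the upper bound. Fatou's lemma extends it to arbitrary $W$ and to $a=1$.

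For sharpness we use the standard integrals
$$\int_{\mathbb R}\frac{dt}{\cosh t+\cos\alpha}=\frac{2\alpha}{\sin\alpha},\qquad-\int_{\mathbb R}\log(1-\sin^2\theta\operatorname{sech}^2t)\,dt=2\theta^2,\tag{11}$$
valid for $0<\alpha<\pi$ and $0\le\theta\le\pi/2$. The second follows from the first by differentiating in $\theta$.

Let $\sin\theta=a$ and $g(x)=a^{1/2}\operatorname{sech}(\theta x/\pi)$. In the spectral representation, $g=\langle f(\cdot),u\rangle$ with
$$\|u\|^2=\frac1{4\pi^2}\int|\hat g|^2\cosh\pi\xi\,d\xi=\frac1{2\pi}\int|g(x+i\pi/2)|^2dx=\frac1{2\pi}\int\frac{2a\,dx}{\cosh(2\theta x/\pi)+\cos\theta}=1.$$
By (11), $-\int\log(1-ag^2)=2\pi\theta$, which is equality for $m=1$. For the span of $m$ translates of $u$, the residual variance is at most the minimum of the individual ones. Separating the translates therefore approaches $2\pi m\theta$.

For knots, note that $k(x-y)=2e^{(x+y)/2}/(e^x+e^y)$. Cauchy's determinant formula gives
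$$r_W(x)=\prod_{j=1}^m\tanh^2\{(x-z_j)/2\}.$$
By (11) with $\theta=\pi/2$, each factor contributes $\pi^2$ to $-\int\log r_W$.

(b) Since $r_W\le1$, part (a) shows that the geometric mean of $r_W$ on $[0,L]$ is at least $e^{-\pi^2m/L}$. The geometric mean is superadditive, so that of $\sigma^2+r_W$ is at least $\sigma^2+e^{-\pi^2m/L}$. Now (1) gives the lower bound, and Theorem 2 gives the statements about $V_{\rm eig}$.

For knots at all points $j/\rho$, the product formula gives $\rho\int_0^{1/\rho}\log r_\infty=-\pi^2\rho$. Letting $\sigma\to0$ in (5) completes the proof. ∎

### Proof of Theorem 5

(a) Write $f=f_1+f_2$ with independent summands, where $f_1$ has spectral density $c\operatorname{sech}(\beta\xi)$. Let $W_1$ be the orthogonal projection of $W$ onto the closed span of $f_1$. Projection decreases distances, so $r_W(x)\ge\operatorname{var}\{f_1(x)\mid W_1\}$. The kernel of $f_1$ is $(\pi c/\beta)\operatorname{sech}\{\pi x/(2\beta)\}$. Rescaling the argument for Theorem 4(b) gives the bound.

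(b) Write $S=C(1+\xi^2)^{-q/2}$ with $q=2\nu+1$, and put $b=\pi\rho$ and $\beta=q/(1+b)$. By log-convexity of $(1+t)^{-q}$,
$$S(\xi)\ge C(1+|\xi|)^{-q}\ge C(1+b)^{-q}e^{-\beta(|\xi|-b)}\ge\tfrac12C(1+b)^{-q}e^{\beta b}\operatorname{sech}(\beta\xi).$$
Part (a) gives $V_{\rm opt}\ge\pi C(1+b)^{1-q}/(2q)$. Since $V_{\rm eig}\le2Cb^{1-q}/(q-1)$, the first claim follows.

For any kernel and knots at all points $j/\rho$, $r_\infty(x)$ is the infimum of $\int S(\xi)|e^{i\xi x}-\chi(\xi)|^2d\xi$ over $2b$-periodic functions $\chi$. For $0<\xi<2b$, take $\chi(\xi)$ to be the average of $e^{i\xi x}$ and $e^{i(\xi-2b)x}$, with weights proportional to $S(\xi)$ and $S(2b-\xi)$. As $|\chi|\le1$,
$$r_\infty(x)\le4\sin^2(bx)\int_0^{2b}\frac{d\xi}{1/S(\xi)+1/S(2b-\xi)}+8\int_{2b}^\infty S\le4V_{\rm eig}.\tag{12}$$

For the Matérn density, the middle expression divided by $V_{\rm eig}$ equals $A_q\sin^2(bx)+2^{3-q}+o(1)$ as $b\to\infty$, uniformly in $x$, where
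$$A_q=2(q-1)\int_{-1}^1\frac{du}{(1+u)^q+(1-u)^q}.$$
Substituting $u=t/q$, dominated convergence gives $A_q\to\int\operatorname{sech}t\,dt=\pi$. The geometric mean of $\sin^2$ is $1/4$, so (5) proves the second claim.

(c) $V_{\rm eig}$ is positive and does not depend on $\sigma$, so $\Gamma_{\rm eig}$ is bounded. Now place the knots at density $\rho'>\rho$ on a fraction $\rho/\rho'$ of the interval. By (12), and since $r_W\le1$ elsewhere,
$$\liminf_{\sigma\to0}\Gamma_{\rm knot}\ge-\frac{\rho}{\rho'}\log\{4V_{\rm eig}(\rho')\}.$$
The right side tends to infinity with $\rho'$, because $-\log V_{\rm eig}(\rho')\asymp\rho'^2$.

For the ratio we use the theorem of Guruswami & Sinop (2012). Given at least $m$ vectors and $m'\le m$, some $m$ of them span a space to which the sum of squared distances is at most $(m+1)/(m+1-m')$ times its minimum over all $m'$-dimensional spaces.

Fix $\delta>0$ and let $m'=\lfloor m/(1+\delta)\rfloor$. Take $W$ of dimension $m'$ that is asymptotically optimal in (1) on $[0,L/(1+\delta)]$. Apply the theorem to the vectors $\{\sigma^2+r_W(x_i)\}^{-1/2}f(x_i)$ with $x_i$ in that interval.

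We obtain $m$ knots whose residual variance $r_Z$ makes the average of $(\sigma^2+r_Z)/(\sigma^2+r_W)$ over these points at most $1+1/\delta$. Jensen's inequality and Theorem 1 then give
$$\Gamma_{\rm opt}\ge\Gamma_{\rm knot}\ge\frac{\Gamma_{\rm opt}-\log(1+1/\delta)}{1+\delta}.$$
Let $\sigma\to0$ and then $\delta\to0$. ∎

## References

Banerjee, A., Dunson, D. B. & Tokdar, S. T. (2013). Efficient Gaussian process regression for large datasets. *Biometrika* 100, 75–89. Preprint, 2011.

Banerjee, S., Gelfand, A. E., Finley, A. O. & Sang, H. (2008). Gaussian predictive process models for large spatial data sets. *J. R. Statist. Soc. B* 70, 825–848.

Bauer, M., van der Wilk, M. & Rasmussen, C. E. (2016). Understanding probabilistic sparse Gaussian process approximations. arXiv:1606.04820.

Benguria, R. & Loss, M. (2000). A simple proof of a theorem of Laptev and Weidl. *Math. Res. Lett.* 7, 195–203.

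Burt, D. R., Rasmussen, C. E. & van der Wilk, M. (2020). Convergence of sparse variational inference in Gaussian processes regression. arXiv:2008.00323.

Finley, A. O., Sang, H., Banerjee, S. & Gelfand, A. E. (2009). Improving the performance of predictive process modeling for large datasets. *Comput. Statist. Data Anal.* 53, 2873–2884.

Guruswami, V. & Sinop, A. K. (2012). Optimal column-based low-rank matrix reconstruction. *Proc. ACM–SIAM Symp. Discrete Algorithms*.

Jöreskog, K. G. (1967). Some contributions to maximum likelihood factor analysis. *Psychometrika* 32, 443–482.

Killip, R. & Simon, B. (2003). Sum rules for Jacobi matrices and their applications to spectral theory. *Ann. Math.* 158, 253–321.

Laptev, A. & Schimmer, L. (2021). A sharp Lieb–Thirring inequality for functional difference operators. *SIGMA* 17, 105.

Lázaro-Gredilla, M. & Figueiras-Vidal, A. (2009). Inter-domain Gaussian processes for sparse inference using inducing features. *Adv. Neural Info. Proces. Syst.* 22.

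Melkman, A. A. & Micchelli, C. A. (1978). Spline spaces are optimal for $L^2$ $n$-width. *Illinois J. Math.* 22, 541–564.

Moore, B. C. (1981). Principal component analysis in linear systems: controllability, observability, and model reduction. *IEEE Trans. Automat. Control* 26, 17–32.

Peierls, R. E. (1955). *Quantum Theory of Solids*. Oxford: Clarendon Press.

Snelson, E. & Ghahramani, Z. (2006). Sparse Gaussian processes using pseudo-inputs. *Adv. Neural Info. Proces. Syst.* 18.

Stein, M. L. (2014). Limitations on low rank approximations for covariance matrices of spatial data. *Spatial Statist.* 8, 1–19.

Tipping, M. E. & Bishop, C. M. (1999). Probabilistic principal component analysis. *J. R. Statist. Soc. B* 61, 611–622.

Yafaev, D. R. (2012). Spectral and scattering theory for perturbations of the Carleman operator. arXiv:1210.5709.

| $\sigma^2$ | Optimum | Equispaced knots (at least) | Eigenvectors |
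|---|---|---|---|
| 1 | 3.29 | 2.47 | 3.14 |
| 0.1 | 7.17 | 6.40 | 5.71 |
| 0.01 | 8.98 | 8.66 | 6.22 |
| $\to0$ | $\pi^2$ | $\pi^2$ | $2\pi$ |

Table 1: Gain per functional, $\lim_{\rho\to0}\Gamma/\rho$, for $k(x)=\operatorname{sech}(x/2)$, rounded from the formulas in §4.2. Larger is better.
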